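# Optimal-order precision for slow linear networks from three snapshots of a designed cell population requires uneven spacing

Claude

*Autonomous unpublished manuscript*

Means and covariances of a cell population at three evenly spaced time points generically determine an $n$-dimensional linear network. We show that the precision attainable from three time points depends sharply on their spacing. We consider Gaussian populations, with $N$ cells per time point, and measure the Cramér–Rao variance per entry of the interaction matrix in coordinates that standardize the population. With even spacing, this variance is at least of order $n/N$ whenever the standardized matrix has bounded norm. With any fixed uneven spacing, every network whose eigenvalues are distinct and small enough relative to the sampling rate admits a population, within the same norm bound, for which the variance is of order $1/N$. This order cannot be improved by spreading the same cells over as many as $n/2$ time points in a bounded window. The population must be designed for the network, and the guarantees are local.

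Single-cell omics experiments destroy the cells that they measure, so a time course consists of unpaired samples from an evolving distribution. Aalto and Gonçalves proposed fitting linear dynamics to such samples[1]. Aalto, Lamoline and Gonçalves proved that means and covariances at three time points identify a discrete-time linear system[2]. Wang, Al-Radhawi, Lauffenburger and Sontag proved that three time points are generically necessary and sufficient for $\dot x=A(x-x_{ss})$, provided that sampling is fast enough to avoid aliasing[3]. Related identifiability results are now available for stochastic and nonlinear dynamics[4–6].

For a single time course, the theorems of Wang et al. require equal intervals. Their noise-free simulations, with $n\le10$, gave comparable results for even and uneven intervals. Their simulations with sampling noise deteriorated near $n\sim20$. This leaves open whether the deterioration is unavoidable with three time points, and whether the spacing has any bearing on it.

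The closest quantitative results concern other models. Errors of sample eigenvectors are classically governed by inverse squared eigenvalue gaps[7]. Bi et al. showed that the cost of separating Gaussian sources is an inverse-square energy of their variance profiles across environments[8]. That cost is quadratic in the number of sources with two environments, where the profiles lie on a line. It is linear for well-spread profiles in four or more environments. We use the same geometric principle. In their setting, however, each additional dimension for the profiles requires another observed distribution. Here the number of observed distributions stays at three.

We prove that even spacing always loses a factor of order $n$ in variance, for Gaussian populations and bounded standardized dynamics. We then show that every uneven schedule can avoid this loss, for every sufficiently slow network with distinct eigenvalues, if the population is suitably chosen. The gain comes from a fourth-order term whose coefficient vanishes exactly when the two intervals are equal. This term lets three snapshots separate the parts of a network along any prescribed number of dimensions.

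## Results

### Terminology and problem formulation

Each cell follows $\dot x=A(x-x_{ss})$ in $\mathbb R^n$. We sample $N$ independent cells at each of the times $-a,0,b$, where $a,b>0$. The unit of time is chosen so that
$$a^2+ab+b^2=3.$$
Even spacing is then $a=b=1$. At time $0$ the population is Gaussian, with mean $\mu$ and positive definite covariance $\Sigma$. Writing $w=\mu-x_{ss}$, its moments at time $t$ are
$$\mu_t=e^{tA}w+x_{ss},\qquad \Sigma_t=e^{tA}\Sigma e^{tA^T}.$$

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Norms and adjoints of maps between matrix spaces refer to the Frobenius inner product. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$.

To remove the units of measurement, we use the *standardized coordinates* $\Sigma^{-1/2}x$, defined by the true covariance. In these coordinates the covariance is $I$, and the interaction matrix has norm
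$$\|A\|_\Sigma:=\|\Sigma^{-1/2}A\Sigma^{1/2}\|.$$
A bound on this norm limits how much the population is stretched or rotated between measurements.

For a first-order variation of the parameters, the Fisher information of one cell from each time point is
$$\sum_{t\in\{-a,0,b\}}\Big(\tfrac12\big|\Sigma_t^{-1/2}(d\Sigma_t)\Sigma_t^{-1/2}\big|^2+\big|\Sigma_t^{-1/2}d\mu_t\big|^2\Big).\tag{1}$$

**Definition 1** *In standardized coordinates, let $J(X)$ be the minimum of (1) over all variations of $x_{ss},\mu,\Sigma$, given that $dA=X$. Regard the quadratic form $J$ as an operator on $\mathbb R^{n\times n}$, and set*
$$v_{\rm avg}=n^{-2}\operatorname{tr}J^{-1},\qquad v_{\max}=\|J^{-1}\|.$$
*Both are infinite if $J$ is singular.*

Thus $J^{-1}/N$ is the Cramér–Rao bound for $A$. When (1) is nondegenerate, it is also the asymptotic covariance of the local maximum likelihood estimator[9]. The average variance of an entry is $v_{\rm avg}/N$, and the variance in the worst direction is $v_{\max}/N$. Neither is affected by an orthogonal change of coordinates.

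### Main theorems

**Theorem 1** *Suppose that $a=b$.*

1. *For each $M>0$ there is $c>0$ such that, for all $n\ge4$ and all $A,x_{ss},\mu,\Sigma$ with $\|A\|_\Sigma\le M$,*
$$v_{\rm avg}\ge cn,\qquad v_{\max}\ge cn^2.$$
2. *There are absolute constants $n_0,C$ with the following property. If $n\ge n_0$ and $\|A\|_\Sigma\le1/2$, then for any $x_{ss},\mu$ the ball $\|A'-A\|_\Sigma\le C/n$ contains a continuum of matrices that produce the same three distributions as one another.*

**Theorem 2** *Suppose that $a\ne b$, and let $\varepsilon>0$. There are $\rho,c,C>0$, depending only on $a,b,\varepsilon$, with the following property. For every $n$ and every real $n\times n$ matrix $A$ with distinct eigenvalues of modulus at most $\rho$, there is a covariance $\Sigma$ with $\|A\|_\Sigma\le1/2$ such that:*

1. *For all $x_{ss}$ and $\mu$,*
$$v_{\rm avg}\le C,\qquad v_{\max}\le Cn^{\varepsilon}.$$
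2. *In the coordinates standardized by $\Sigma$, let $\mathcal U$ be the set of network–covariance pairs $(A',\Sigma')$ with $\|A'-A\|+\|\Sigma'-I\|\le cn^{-\varepsilon/2}$. If the true pair $(A',\Sigma')$ lies in $\mathcal U$, then least-squares fitting of the three sample covariances over $\mathcal U$ gives an estimate $\hat A$ with*
$$n^{-2}\,\mathbb E|\hat A-A'|^2\le Cn^{\varepsilon}/N\qquad\text{for every }N\ge2.$$

The bound on $v_{\rm avg}$ in Theorem 2 has the best possible order, even if many more time points are allowed.

**Proposition 3** *Distribute the $3N$ cells in any proportions over at most $n/2$ times in $[-2,2]$, and weight the terms of (1) accordingly. If $\|A\|_\Sigma\le M$, then $v_{\rm avg}\ge c$, where $c>0$ depends only on $M$.*

The intuition is as follows. With even spacing, the covariances detect a rotation between two directions only through the difference of two singular values of $e^A$. These $n$ numbers lie in a bounded interval, so many of them are close. With uneven spacing, we choose a population that splits the network into uncorrelated *modules* of fixed size. Each module receives a label $y\in\mathbb R^d$ that does not affect its eigenvalues. Every coupling between two modules is then detected with strength at least proportional to the distance between their labels, and there is room to keep the labels far apart.

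Unless stated otherwise, we work in standardized coordinates from now on.

### The covariances detect $A$ through a linear map $L$

Put $\alpha X=XA-AX$ and $\psi_t(z)=\int_0^te^{sz}ds$. The derivative of $e^{tA}$ in the direction $X$ is $e^{tA}Z_t$, where
$$Z_t=\int_0^te^{-sA}Xe^{sA}\,ds=\psi_t(\alpha)X.$$
Define
$$LX=\big(Z_{-a}+Z_{-a}^T,\ Z_b+Z_b^T\big).$$

**Lemma 4** *For every $X$,*
$$\tfrac16|LX|^2\le J(X)\le\tfrac12|LX|^2+|Z_{-a}w|^2+|Z_bw|^2.$$

**Proof** If $d\Sigma=E$, then $d\Sigma_t=e^{tA}(E+Z_t+Z_t^T)e^{tA^T}$. The matrix $\Sigma_t^{-1/2}e^{tA}$ is orthogonal. Varying $A$ alone therefore gives the upper bound. For the lower bound, discard the mean terms and use
$$|E|^2+|E+Y_1|^2+|E+Y_2|^2\ge\tfrac13\big(|Y_1|^2+|Y_2|^2+|Y_1-Y_2|^2\big).\qquad\square$$

### Even spacing leaves many rotations nearly invisible

In this subsection $a=b=1$, $n\ge4$ and $\|A\|\le M$. Take a singular value decomposition
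$$V:=e^A=U_1DU_2^T,\qquad D=\operatorname{diag}(e^{s_p}),\qquad -M\le s_1\le\dots\le s_n\le M.$$
Form $\lfloor n/4\rfloor$ disjoint groups of four consecutive indices. The ranges of $s_p$ on these groups have total length at most $2M$. Hence at least $n/16$ groups have a range of length at most $32M/n$. Call these groups *narrow*.

Given two vectors and a group, there is a nonzero skew-symmetric matrix supported on that group which annihilates both vectors. Indeed, the four-dimensional coordinate subspace contains a plane orthogonal to both, and we may take the generator of rotations of that plane.

**Lemma 5** *There is a subspace of dimension at least $n/16$ on which $J(X)\le Cn^{-2}|X|^2$, unless $J$ is singular. The constant depends only on $M$.*

**Proof** Differentiating $V^{-1}$ gives $Z_{-1}=-VZ_1V^{-1}$. If $\psi_1(\alpha)$ is singular, then so is $J$, by Lemma 4. We may therefore assume that $Z_1$ can be prescribed freely.

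On each narrow group, choose a nonzero skew-symmetric matrix annihilating $U_2^Tw$ and $U_2^TV^{-1}w$. For $\Omega$ in the span of these matrices, define $X$ by $Z_1=U_2\Omega U_2^T$. Then
$$Z_1w=Z_{-1}w=0,\qquad Z_1+Z_1^T=0,\qquad Z_{-1}=-U_1D\Omega D^{-1}U_1^T.$$
Lemma 4 gives
$$J(X)\le2\sum_{p,q}\sinh^2(s_p-s_q)\,\Omega_{pq}^2\le Cn^{-2}|\Omega|^2.$$
Finally, $|\Omega|=|Z_1|\le e^{2M}|X|$. □

**Lemma 6** *There is a continuum of matrices $V_\varphi$ with $\|V_\varphi-V\|\le C/n$ for which $V_\varphi V_\varphi^T$, $V_\varphi^TV_\varphi$, $V_\varphi w$ and $V_\varphi^{-1}w$ do not depend on $\varphi$. The constant depends only on $M$.*

**Proof** On one narrow group, replace all four entries of $D$ by one of them. Call the result $D'$, and put $V'=U_1D'U_2^T$. Choose a skew-symmetric $\Omega$ of norm one, supported on this group, which annihilates $U_2^Tw$ and $U_2^TV'^{-1}w$. It commutes with $D'$. The matrices $V_\varphi=U_1D'e^{\varphi\Omega}U_2^T$, for $|\varphi|\le1/n$, then have the stated properties. □

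### Uneven spacing first appears at order four

The next lemma is a Taylor expansion, carried out in Methods.

**Lemma 7** *There are real linear combinations $F_0,F_1$ of $\psi_{-a},\psi_b$ such that $F_0(0)=1$ and*
$$H(z):=\frac{F_1(z)}{F_0(z)}=e^z+\kappa z^4+O(z^5),\qquad \kappa=\frac{(a-b)(2a+b)(a+2b)}{1080}.$$
*If $a=b$, then $H(z)=e^z$.*

Fix $0<\delta_0\le1/2$ such that $F_0$ has no zero in $|z|\le3\delta_0$. Let $B,B'$ be square matrices of norm at most $\delta_0$, possibly of different sizes. Extend the notation by $\alpha X=XB'-BX$, so that $\alpha^*X=XB'^T-B^TX$, and define
$$R(B,B')=H(\alpha)-H(-\alpha^*).$$
When $B=B'$, we have $(\alpha X)^T=-\alpha^*(X^T)$. Hence, for every convergent real power series $F$,
$$(F(\alpha)X)^T=F(-\alpha^*)X^T.\tag{2}$$
In particular, $R(B,B)$ maps symmetric matrices to skew-symmetric ones.

**Lemma 8** *Suppose that $\|A\|\le\delta_0$, and that a linear map $T$ satisfies $TR(A,A)Y=Y$ for all skew-symmetric $Y$. Then*
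$$\operatorname{tr}J^{-1}\le C(n^2+|T|^2),\qquad |X|\le C(1+\|T\|)\,|LX|\quad\text{for all }X.$$

**Proof** For $i=0,1$, the matrix $P_i=F_i(\alpha)X+(F_i(\alpha)X)^T$ is a fixed linear combination of the components of $LX$. Write $F_0(\alpha)X=\frac12P_0+Y$, with $Y$ skew-symmetric. By (2),
$$P_1=\tfrac12\big(H(\alpha)+H(-\alpha^*)\big)P_0+R(A,A)Y.$$
Applying $T$ recovers $Y$, and applying $F_0(\alpha)^{-1}$ then recovers $X$. All operators used here, other than $T$, have bounded norm. Thus $L$ has a left inverse with operator norm at most $C(1+\|T\|)$ and Frobenius norm at most $C(n+|T|)$. The pseudoinverse has the least Frobenius norm among left inverses, so $\operatorname{tr}(L^*L)^{-1}\le C(n^2+|T|^2)$. Now apply Lemma 4. □

If $A$ is block diagonal with blocks $B_i$, then $R(A,A)$ acts on the $(i,j)$ block of a matrix by $R(B_i,B_j)$. It therefore suffices to study pairs of modules.

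### Two nearby modules interact through a $k\times k$ matrix

Let $\theta=(S,K)$, where $S=\operatorname{diag}(s_p)$ and $K$ is skew-symmetric, both of size $k$. For small $\delta$, consider the module
$$A_\delta(\theta)=\log(e^{\delta S}e^{\delta K}).$$
The quotient $A_\delta/\delta$ is analytic in $(\delta,\theta)$ and equals $S+K$ at $\delta=0$. Also $\operatorname{tr}A_\delta=\delta\operatorname{tr}S$. For skew-symmetric $\xi$, define
$$W_{pq}=\sum_rK_{pr}K_{rq}(s_p+s_q-2s_r),\qquad \omega_\theta(\xi)_{pq}=K_{pq}\,dW_{pq}(\xi)-\xi_{pq}W_{pq},\tag{3}$$
where $dW(\xi)$ is the derivative of $W$ with respect to $K$ in the direction $\xi$.

Multiplying by orthogonal matrices does not change singular values, so we may replace $R$ by
$$\tilde RX=e^{\delta K}\big[R(A_\delta(\theta),A_\delta(\theta'))X\big]e^{-\delta K'}.$$
Split $\mathbb R^{k\times k}$ into diagonal matrices (index 0) and matrices with zero diagonal (index 1). Write $\tilde R_{ij}$ for the four corresponding blocks of $\tilde R$.

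**Lemma 9** *Suppose that $\theta_*=(S_*,K_*)$ and $S_*$ has distinct diagonal entries. For $\theta,\theta'$ in a fixed neighborhood of $\theta_*$ and all small $\delta>0$, the block $\tilde R_{11}$ is invertible. The Schur complement*
$$\mathcal S(\theta,\theta')=\tilde R_{00}-\tilde R_{01}\tilde R_{11}^{-1}\tilde R_{10}$$
*has the following properties:*

1. *$\mathcal S(\theta,\theta)=0$.*
2. *Its derivative with respect to $K'$, at $\theta'=\theta$, in the direction $\xi$ is $4\kappa\delta^4\omega_\theta(\xi)+O(\delta^5|\xi|)$, uniformly in $\theta$.*

**Proof** We have $(e^\alpha-e^{-\alpha^*})X=e^{-B}Xe^{B'}-e^{B^T}Xe^{-B'^T}$. The contribution of this operator to $\tilde RX$ is exactly $e^{-\delta S}Xe^{\delta S'}-e^{\delta S}Xe^{-\delta S'}$. Put $\beta X=X(S'+K')-(S+K)X$. Lemma 7 gives
$$(\tilde RX)_{pq}=2\sinh\big(\delta(s'_q-s_p)\big)X_{pq}+\kappa\delta^4\big((\beta^4-\beta^{*4})X\big)_{pq}+O(\delta^5).\tag{4}$$
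The remainder is $\delta^5$ times an operator analytic in $(\delta,\theta,\theta')$.

Since $s'_q\ne s_p$ for $p\ne q$, the block $\tilde R_{11}$ is $\delta$ times an invertible analytic operator. The two mixed blocks are divisible by $\delta^4$. Hence $\mathcal S-\tilde R_{00}$ is $\delta^7$ times an analytic operator.

When $S'=S$, the diagonal-to-diagonal block of $\beta^4-\beta^{*4}$ has entries
$$4\,(K_{pq}W'_{pq}-K'_{pq}W_{pq}),\tag{5}$$
where $W'$ is formed from $(S,K')$. This identity is verified in Methods. Differentiating it proves property 2.

For $\theta'=\theta$, the operator $R$ maps the symmetric matrices into the skew-symmetric matrices, a space whose dimension is smaller by $k$. Thus its kernel has dimension at least $k$. The $k\times k$ matrix $\mathcal S$ has a kernel of the same dimension, so it is zero. □

### A triangular module has many directions that preserve its spectrum

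We now need a space of directions along which the eigenvalues of a module stay fixed to first order while $\omega$ is invertible.

**Lemma 10** *Let $d\ge1$ and $k=2^{d+1}$. There are $\theta_1=(S_1,K_1)$ and a $d$-dimensional space $\mathcal E$ of skew-symmetric matrices such that, with $\Delta=S_1+K_1$:*

1. *$\Delta^k=0$ and $\Delta^{k-1}\ne0$.*
2. *$\operatorname{tr}(\Delta^j\xi)=0$ for all $j\ge0$ and $\xi\in\mathcal E$.*
3. *$\omega_{\theta_1}(\xi)$ is invertible for every nonzero $\xi\in\mathcal E$.*

**Proof** Let $\Delta$ be strictly upper triangular, with every entry above the diagonal equal to $2/k$. Property 1 holds. The symmetric part of $\Delta$ is
$$S_1=e_0e_0^T-I/k,\qquad e_0=k^{-1/2}(1,\dots,1)^T.$$
Its skew-symmetric part $K_1$ has entries $\operatorname{sgn}(q-p)/k$ and is invertible. Indeed, subtracting consecutive rows of $K_1v=0$ gives $v_p+v_{p+1}=0$. Since $k$ is even, the first row then gives $v_2=0$.

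Let $\Pi$ be the matrix that reverses the order of the coordinates. Then
$$\Pi e_0=e_0,\qquad \Pi\Delta\Pi=\Delta^T,\qquad \Pi K_1\Pi=-K_1,$$
and both eigenspaces of $\Pi$ have dimension $2^d$. Two kinds of skew-symmetric matrices satisfy property 2. The first are commutators with $\Delta$. The second are those commuting with $\Pi$, since transposing and conjugating by $\Pi$ changes the sign of $\operatorname{tr}(\Delta^j\xi)$.

Pass to an orthonormal basis $e_0,e_1,\dots,e_{k-1}$, in which $S_1$ is diagonal, and abbreviate
$$[u;G]=\begin{pmatrix}0&u^T\\-u&G\end{pmatrix}.$$
Write $K_1=[h;Q]$. Since $h\ne0$, we can choose the basis so that every $h_p$ is nonzero. For $p,q\ge1$, equation (3) becomes $W_{pq}=2h_ph_q$ and $W_{0q}=(h^TQ)_q$.

For $\xi=[u;G]$, put
$$\Lambda=\operatorname{diag}(u_p/h_p),\qquad \tilde G=G-\Lambda Q-Q\Lambda.$$
Then
$$\begin{aligned}\omega_{pq}&=2Q_{pq}(u_ph_q+h_pu_q)-2h_ph_qG_{pq}=-2h_ph_q\tilde G_{pq},\\ \omega_{0q}&=h_q(u^TQ+h^TG)_q-u_q(h^TQ)_q=h_q(2u^TQ+h^T\tilde G)_q.\end{aligned}$$
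For each $p\ge1$, divide row and column $p$ by $h_p$. Then add $h_p/2$ times row $p$ to row $0$, and do the same for columns. This shows that
$$\omega_{\theta_1}([u;G])\ \text{ is congruent to }\ -2\,[Qu;\tilde G].\tag{6}$$

We next use the classical Hurwitz–Radon construction[10]. On $\mathbb R^{2^d}$, the matrices
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes I_2^{\otimes(d-j)},\qquad j=1,\dots,d,$$
are skew-symmetric, anticommute, and square to $-I$. Place a copy of $\sum_jy_j\gamma_j$ on each eigenspace of $\Pi$. This gives a skew-symmetric matrix $\Gamma(y)=[\tau;G_0]$, linear in $y\in\mathbb R^d$, which commutes with $\Pi$ and satisfies $\Gamma(y)^2=-|y|^2I$.

Since $\Pi$ fixes $e_0$, it fixes $(0,\tau)=-\Gamma(y)e_0$ and commutes with $[0;G_0]$. The vector $K_1^{-1}(0,\tau)$ lies in the $-1$ eigenspace of $\Pi$. It is therefore orthogonal to $e_0$ and has the form $(0,u)$, where
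$$h^Tu=0,\qquad Qu=\tau.$$
Put $\Omega=(uh^T-hu^T)/|h|^2$, so that $\Omega h=u$. The commutator of $[0;\Omega]$ with $\Delta$ is $[u;\Omega Q-Q\Omega]$. Hence, for any $\zeta>0$, the matrix
$$\xi(y)=[0;G_0]+\zeta\,[u;\Omega Q-Q\Omega]$$
is linear in $y$ and satisfies property 2.

By (6), $\omega_{\theta_1}(\xi(y))$ is congruent to $-2[\zeta\tau;\,G_0+O(\zeta|y|)]$. Dividing row and column $0$ by $\zeta$ gives $-2\Gamma(y)+O(\zeta|y|)$. For one sufficiently small $\zeta$, this is invertible for all $y\ne0$. In particular $y\mapsto\xi(y)$ is injective, and we take $\mathcal E$ to be its image. □

### Labeled modules can be given any small spectrum

**Lemma 11** *Let $a\ne b$, $d\ge1$ and $k=2^{d+1}$. There are $r,\eta,C>0$ and real $k\times k$ matrices $B(\chi,y)$ of norm at most $\delta_0$, defined for $\chi\in\mathbb R^k$ and $y\in\mathbb R^d$ with $|\chi|,|y|\le r$, such that:*

1. *$\operatorname{tr}B(\chi,y)^j=\chi_j$ for $j=1,\dots,k$.*
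2. *For each member $B$ of the family, the restriction of $R(B,B)$ to skew-symmetric matrices has a left inverse of norm at most $C$.*
3. *If $y\ne y'$ and $|\chi-\chi'|\le\eta|y-y'|$, then*
$$\big\|R\big(B(\chi,y),B(\chi',y')\big)^{-1}\big\|\le C/|y-y'|.$$
4. *Every real monic polynomial of degree $1\le k_0<k$, with roots of modulus at most $r$, is the characteristic polynomial of a real matrix $B_0$ of norm at most $\delta_0$ that satisfies property 2. Moreover, $R(B_0,B)$ and $R(B,B_0)$ have inverses of norm at most $C$ for every member $B$ of the family.*

**Proof** We first perturb the module of Lemma 10 so that Lemma 9 applies. Consider
$$\Psi(\delta,S,K)=\Big(\operatorname{tr}\big[(A_\delta(S,K)/\delta)^j\big]\Big)_{j=2,\dots,k}.$$
It vanishes at $(0,S_1,K_1)$, where its derivative with respect to $K$ is $\xi\mapsto(j\operatorname{tr}(\Delta^{j-1}\xi))_j$. This derivative is onto. Otherwise, a nontrivial linear combination of $\Delta,\dots,\Delta^{k-1}$ would be symmetric. Being nilpotent, it would be zero, which is impossible because $\Delta^{k-1}\ne0$.

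The implicit function theorem gives a continuous solution $K(\delta,S)$ of $\Psi=0$ near $(0,S_1)$, with $K(0,S_1)=K_1$. Along this solution, $\partial_K\Psi$ stays onto, so its kernel varies continuously. Let $\mathcal E(\delta,S)$ be the orthogonal projection of $\mathcal E$ onto that kernel. Lemma 10 gives $\mathcal E(0,S_1)=\mathcal E$. By compactness of the unit sphere, there is a neighborhood of $(0,S_1)$ on which $\mathcal E(\delta,S)$ has dimension $d$ and
$$s_{\min}\big(\omega_{(S,K(\delta,S))}(\xi)\big)\ge c|\xi|\qquad\text{for }\xi\in\mathcal E(\delta,S).\tag{7}$$
Here $s_{\min}$ denotes the smallest singular value.

Fix a diagonal $S$ in this neighborhood with trace zero and distinct entries. We also require its entries to avoid the finitely many numbers $\cos(i\pi/(k_0+1))$, $1\le i\le k_0<k$. Apply Lemma 9 with $\theta_*=(S,K(0,S))$. Then fix a small $\delta>0$, and put $\theta_0=(S,K(\delta,S))$. Since $\kappa\ne0$, Lemma 9 and (7) show that the derivative of $\mathcal S(\theta_0,\cdot)$ at $\theta_0$ along $\xi\in\mathcal E(\delta,S)$ has smallest singular value at least $2c|\kappa|\delta^4|\xi|$. From here on, constants may depend on this fixed $\delta$.

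The map $\theta\mapsto(\operatorname{tr}A_\delta(\theta)^j)_{j=1,\dots,k}$ vanishes at $\theta_0$. It is a submersion there, because its first component is $\delta\operatorname{tr}S$ and $\partial_K\Psi$ is onto. Its components can therefore be used as part of a local coordinate system. This yields a smooth map $\Theta(\chi,y)$ such that $\Theta(0,0)=\theta_0$, the matrices
$$B(\chi,y):=A_\delta(\Theta(\chi,y))$$
satisfy property 1, and $\partial_y\Theta(0,0)$ maps $\mathbb R^d$ isomorphically onto $\{0\}\times\mathcal E(\delta,S)$. Their norms are at most $\delta_0$ when $\delta$ and $r$ are small. Property 2 holds because skew-symmetric matrices have zero diagonal and $\tilde R_{11}$ is invertible.

Since $\mathcal S$ vanishes when its arguments agree,
$$\mathcal S\big(\Theta(\chi,y),\Theta(\chi',y')\big)=\mathcal D_1(\chi'-\chi)+\mathcal D_2(y'-y)+O\big(r|\chi'-\chi|+r|y'-y|\big).$$
Here $\mathcal D_1,\mathcal D_2$ are fixed matrix-valued linear maps, and $s_{\min}(\mathcal D_2(y))\ge c|y|$. For small $r$ and $\eta$, the hypothesis of property 3 thus implies $s_{\min}(\mathcal S)\ge\frac c2|y-y'|$. Block inversion gives $\|R^{-1}\|\le C(1+\|\mathcal S^{-1}\|)$, which proves property 3.

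For property 4, let $\Delta_0$ be the nilpotent Jordan block of size $k_0$. Its symmetric part $S_0$ has the simple eigenvalues $\cos(i\pi/(k_0+1))$. As $\delta\to0$,
$$\delta^{-1}R(\delta\Delta_0,A_\delta(\theta_0))X\to2(XS-S_0X),\qquad \delta^{-1}R(\delta\Delta_0,\delta\Delta_0)X\to2(XS_0-S_0X).$$
The first limit is invertible because $S$ and $S_0$ have disjoint spectra, and the same holds with the arguments exchanged. The second limit is injective on skew-symmetric matrices. Thus the required bounds hold for $B_0=\delta\Delta_0$ and $B=B(0,0)$, provided $\delta$ was chosen small enough. They persist under small perturbations. As for a companion matrix, small changes in the last row of $\delta\Delta_0$ produce all monic real polynomials near $z^{k_0}$. Shrinking $r$ completes the proof. □

### Any spectrum can be divided among well-separated labels

**Lemma 12** *Let $k$ be even and $\ell\ge3$. Consider a conjugation-invariant set of $n$ complex numbers of modulus at most $\rho\le1$, and put $m=\lfloor n/k\rfloor$. The set can be divided into conjugation-invariant groups $\mathcal G_1,\dots,\mathcal G_m$ of size $k$ and a remainder $\mathcal G_0$, and there are points $y_1,\dots,y_m$ in the unit ball of $\mathbb R^{\ell+2}$, such that for $i\ne j$*
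$$|\chi^{(i)}-\chi^{(j)}|\le C\rho|y_i-y_j|,\qquad |y_i-y_j|\ge cm^{-1/\ell},$$
*and*
$$\sum_{i\ne j}|y_i-y_j|^{-2}\le Cm^2.$$
*Here $\chi^{(i)}$ lists the first $k$ power sums of $\mathcal G_i$. The constants depend only on $k$ and $\ell$.*

**Proof** Form the groups in the order $i=m,m-1,\dots,1$. At stage $i$, at least $ik$ numbers remain. Represent each remaining $\lambda$ by the point $(\operatorname{Re}\lambda,|\operatorname{Im}\lambda|)$, and divide $[-\rho,\rho]\times[0,\rho]$ into $\lfloor\sqrt i\rfloor^2$ congruent rectangles by a regular grid. One rectangle receives at least $k$ numbers. Since $k$ is even, we can select exactly $k$ of them in a conjugation-invariant way, taking conjugate pairs first and real numbers afterwards. These form $\mathcal G_i$.

Let $z_i\in\mathbb C$ be the center of that rectangle. Its diameter is $O(\rho/\sqrt i)$, so the $p$th power sum of $\mathcal G_i$ is $k\operatorname{Re}(z_i^p)+O(\rho/\sqrt i)$. Hence
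$$|\chi^{(i)}-\chi^{(j)}|\le C\big(|z_i-z_j|+\rho/\sqrt i\big)\qquad\text{for }i<j.\tag{8}$$

Put $r_i=i^{-1/2}+m^{-1/\ell}$. Since $\ell\ge3$, there is a constant $C_0$ with $\sum_ir_i^\ell<C_0^\ell$. Comparing volumes, we can choose points $\nu_1,\dots,\nu_m$ successively in the ball of radius $C_0$ in $\mathbb R^\ell$ so that $|\nu_i-\nu_j|\ge r_i$ whenever $i<j$. Define
$$y_i=(2+C_0)^{-1}(z_i/\rho,\ \nu_i)\in\mathbb R^2\times\mathbb R^\ell.$$
The first two inequalities follow from (8) and the choice of $r_i$.

For $s\ge m^{-1/\ell}$, another volume comparison shows that at most $Cms^\ell$ of the $\nu_j$ lie within distance $s$ of a given $\nu_i$. Summing over dyadic shells and using $\ell>2$ gives $\sum_{j\ne i}|\nu_i-\nu_j|^{-2}\le Cm$. □

### Proof of main theorems

**Theorem 1.** By Lemma 5 and the min–max principle, either $J$ is singular or it has at least $n/16$ eigenvalues that are at most $C/n^2$. Thus $\operatorname{tr}J^{-1}\ge cn^3$ and $\|J^{-1}\|\ge cn^2$, proving part 1.

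For part 2, note that $\|V-I\|\le e^{1/2}-1<0.65$. The logarithm series is Lipschitz on $\|V-I\|\le0.8$, with constant $5$. For large $n$, the matrices $\log V_\varphi$ from Lemma 6 therefore lie within $C/n$ of $A$. At times $1$ and $-1$ they produce the covariances $V_\varphi V_\varphi^T$ and $(V_\varphi^TV_\varphi)^{-1}$, and the means $V_\varphi^{\pm1}w+x_{ss}$. None of these depends on $\varphi$. □

**Theorem 2.** Choose an integer $\ell\ge\max(3,2/\varepsilon)$. Apply Lemma 11 with $d=\ell+2$, and apply Lemma 12 to the eigenvalues of $A$. Take $\rho\le\min(1,r)$ small enough that
$$|\chi^{(i)}|\le r,\qquad |\chi^{(i)}-\chi^{(j)}|\le\eta r|y_i-y_j|.$$
This choice does not depend on $n$.

Put $B_i=B(\chi^{(i)},ry_i)$. By Newton's identities, $B_i$ has spectrum $\mathcal G_i$. If $\mathcal G_0$ is nonempty, let $B_0$ be the matrix supplied for it by property 4 of Lemma 11. The direct sum $\tilde A$ of these modules has the same distinct eigenvalues as $A$. In the original coordinates, therefore, $A=P\tilde AP^{-1}$ for a real invertible $P$. Choose
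$$\Sigma=PP^T.$$
Since $\Sigma^{-1/2}P$ is orthogonal, the standardized network is orthogonally similar to $\tilde A$. We may assume that it equals $\tilde A$. Its norm is at most $\delta_0\le1/2$.

Define $T$ block by block, using $R(B_i,B_j)^{-1}$ for $i\ne j$ and the left inverses from Lemma 11 for $i=j$. Each block space has dimension at most $k^2$, so Lemmas 11 and 12 give
$$|T|^2\le C\Big(m+1+\sum_{i\ne j}|y_i-y_j|^{-2}\Big)\le Cn^2,\qquad \|T\|\le Cn^{1/\ell}.$$
Lemmas 8 and 4 now prove part 1. They also give $|LX|\ge cn^{-\varepsilon/2}|X|$.

For part 2, let $\Phi(A',\Sigma')=(e^{tA'}\Sigma'e^{tA'^T})_{t\in\{-a,0,b\}}$. Its derivative is
$$(X,E)\mapsto\big(e^{tA'}(E+Z'_t\Sigma'+\Sigma'Z_t'^T)e^{tA'^T}\big)_t,$$
where $Z'_t$ is formed using $A'$. At $(A,I)$, the image has norm at least $c(|E|+|LX|)$. The smallest singular value $s$ of this derivative is thus at least $cn^{-\varepsilon/2}$.

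The derivative is built from sums and integrals of left and right multiplications. Since $|BXB'|\le\|B\|\,|X|\,\|B'\|$, its operator-norm distance from its value at $(A,I)$ is at most $C(\|A'-A\|+\|\Sigma'-I\|)$. For a small enough constant in the definition of $\mathcal U$, this is at most $s/2$. Integrating along segments in the convex set $\mathcal U$ gives
$$|\Phi(\vartheta)-\Phi(\vartheta')|\ge\tfrac s2|\vartheta-\vartheta'|\qquad\text{for }\vartheta,\vartheta'\in\mathcal U.$$

Let $\hat\Phi$ be the triple of unbiased sample covariances. A least-squares fit is at least as close to $\hat\Phi$ as the true value is. By the triangle inequality,
$$|\hat A-A'|\le\tfrac4s\,|\hat\Phi-\Phi(A',\Sigma')|.$$
A Gaussian sample covariance with expectation $\Sigma_t$ has mean squared Frobenius error
$$\frac{(\operatorname{tr}\Sigma_t)^2+\operatorname{tr}\Sigma_t^2}{N-1}\le\frac{Cn^2}{N}.$$
Part 2 follows. □

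**Proposition 3.** Requiring $Z_tw=0$ at every sampled time imposes at most $n^2/2$ linear conditions on $X$. On the resulting subspace, varying $A$ alone leaves all means unchanged to first order. Also $|Z_t|\le2e^{4M}|X|$, and the weights sum to $3$. As in Lemma 4, $J(X)\le C|X|^2$ on this subspace. Hence $\operatorname{tr}J^{-1}\ge n^2/(2C)$. □

**Remark 1** *The orders in part 1 of Theorem 1 are attained. Take $\Sigma=I$ and $A=\operatorname{diag}(\lambda_p)$, with $\lambda_p=\min(M,\delta_0)\,p/n$. For $a=b$, the operator $R$ multiplies the $(p,q)$ entry by $2\sinh(\lambda_q-\lambda_p)$. Lemmas 8 and 4 give $v_{\rm avg}\le Cn$ and $v_{\max}\le Cn^2$.*

**Remark 2** *Theorem 2 cannot hold for every population. Suppose that the standardized matrix is symmetric with bounded norm, and diagonalize it. On any six consecutive eigenvalues, skew-symmetric matrices $X$ have 15 parameters, while $Z_{-a}w=Z_bw=0$ imposes 12 conditions. Moreover, $|LX|$ is at most $C|X|$ times the range of those eigenvalues. The counting argument for Theorem 1 then gives $v_{\rm avg}\ge cn$ for $n\ge6$, on every three-point schedule.*

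## Discussion

Three evenly spaced time points suffice to identify a generic linear network[2,3]. For Gaussian populations and bounded standardized dynamics, we have shown that they cannot do so with optimal precision. At the level of the Cramér–Rao bound, a fixed mean squared error per row of $A$ requires order $n^2$ cells. The proof varies only $A$, so the bound persists when the steady state and the population at the middle time are known exactly. Part 2 of Theorem 1 also quantifies the genericity assumption of Wang et al.: although their exceptional set has measure zero, it comes within $O(1/n)$ of every network of standardized norm at most $1/2$.

For slow networks with distinct eigenvalues, three time points can nevertheless attain the optimal order. Any fixed uneven schedule, together with a suitable population, reduces the Cramér–Rao requirement to order $n$ cells. It also gives uniform finite-sample recovery on a neighborhood of radius $cn^{-\varepsilon/2}$. Once the population is optimized, even spacing is therefore the only three-point schedule that fails to reach the optimal order on this class.

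Several limitations should be kept in view. The population depends on the network, as is usual for locally optimal designs[11], and the estimator assumes that the network has already been located in $\mathcal U$. The covariance may be badly conditioned in the original units, so small standardized errors need not be small in those units. This last caveat does not apply to the networks $\tilde A$ themselves, for which the population is isotropic and the errors are ordinary entrywise errors. Our constants are not optimized, and they deteriorate as $a-b\to0$. The modules have size at least 64. The results thus concern scaling with $n$, and they do not conflict with the low-dimensional, noise-free comparison of Wang et al.

Two questions remain open. We do not know whether the factor $n^\varepsilon$ in the worst-direction variance can be removed with three time points. We also do not know whether uneven spacing improves the order of the variance for randomly chosen populations.

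## Methods

### Expansion of the sampling functions

We prove Lemma 7. Put $\sigma=b-a$ and $\phi_t=\psi_t/t=\sum_{j\ge0}t^jz^j/(j+1)!$. Define
$$\begin{aligned}f&=\frac{2(\phi_b-\phi_{-a})}{a+b}=z+\frac\sigma3z^2+\frac{\sigma^2+ab}{12}z^3+\frac{\sigma(\sigma^2+2ab)}{60}z^4+O(z^5),\\ g&=\frac{b\phi_{-a}+a\phi_b}{a+b}+\frac\sigma3f=1+\frac\sigma3z+\Big(\frac{ab}6+\frac{\sigma^2}9\Big)z^2+\sigma\Big(\frac{5ab}{72}+\frac{\sigma^2}{36}\Big)z^3+O(z^4).\end{aligned}$$
Division gives
$$\frac fg=z-\frac{\sigma^2+3ab}{36}z^3-\frac{\sigma(2\sigma^2+9ab)}{1080}z^4+O(z^5).$$
Our unit of time makes $\sigma^2+3ab=3$, and $2\sigma^2+9ab=(2a+b)(a+2b)$. Therefore
$$f/g=2\tanh(z/2)+\kappa z^4+O(z^5).$$
Taking $F_0=g-f/2$ and $F_1=g+f/2$ gives the stated expansion of $H$. For $a=b=1$, direct substitution gives $F_0=\phi_{-1}$ and $F_1=\phi_1$, whose ratio is $e^z$.

### The fourth-order interaction between modules

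We verify (5). Put $Y=S+K$ and $Y'=S+K'$, and let $E_{pp}$ denote the diagonal matrix units. Left and right multiplications commute, so the binomial theorem gives, for $p\ne q$,
$$\mathcal M_{pq}:=\langle E_{pp},\beta^4E_{qq}\rangle=-4Y_{pq}(Y'^3)_{qp}+6(Y^2)_{pq}(Y'^2)_{qp}-4(Y^3)_{pq}Y'_{qp}.$$
The required entry is $\mathcal M_{pq}-\mathcal M_{qp}$, and the diagonal entries are zero. For $p\ne q$,
$$Y_{pq}=K_{pq},\qquad (Y^2)_{pq}=(K^2)_{pq}+(s_p+s_q)K_{pq},$$
$$(Y^3)_{pq}+(Y^3)_{qp}=2\sum_rK_{pr}K_{rq}(s_p+s_q+s_r)=:\mathcal P_{pq}.$$
The same formulas hold with primes. Since $K$ is skew-symmetric and $K^2$ is symmetric,
$$\mathcal M_{pq}-\mathcal M_{qp}=K_{pq}\big[12(s_p+s_q)(K'^2)_{pq}-4\mathcal P'_{pq}\big]-K'_{pq}\big[12(s_p+s_q)(K^2)_{pq}-4\mathcal P_{pq}\big].$$
The two brackets equal $4W'_{pq}$ and $4W_{pq}$, respectively.

## References

1. Aalto, A. & Gonçalves, J. Linear system identification from ensemble snapshot observations. In *Proc. 58th IEEE Conference on Decision and Control*, 7554–7559 (2019).
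2. Aalto, A., Lamoline, F. & Gonçalves, J. Linear system identifiability from single-cell data. *Syst. Control Lett.* **165**, 105287 (2022).
3. Wang, S., Al-Radhawi, M. A., Lauffenburger, D. A. & Sontag, E. D. Recovering biomolecular network dynamics from single-cell omics data requires three time points. *npj Syst. Biol. Appl.* https://doi.org/10.1038/s41540-024-00424-7 (2024).
4. Guan, V. et al. Identifying drift, diffusion, and causal structure from temporal snapshots. Preprint at arXiv:2410.22729 (2024).
5. Botvinick-Greenhouse, J. & Yang, Y. On the unique recovery of transport maps and vector fields from finite measure-valued data. Preprint at arXiv:2604.07671 (2026).
6. Nguyen, N. D. & Malysheva, V. Beyond gradient flow: identifiability and recovery from distribution snapshots. Preprint at arXiv:2609.35060 (2026).
7. Anderson, T. W. Asymptotic theory for principal component analysis. *Ann. Math. Stat.* **34**, 122–148 (1963).
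8. Bi, Y. et al. From quadratic to linear sample complexity in multi-environment independent component analysis. Preprint at arXiv:2611.06228 (2026).
9. van der Vaart, A. W. *Asymptotic Statistics* (Cambridge University Press, 1998).
10. Radon, J. Lineare Scharen orthogonaler Matrizen. *Abh. Math. Semin. Univ. Hambg.* **1**, 1–14 (1922).
11. Chernoff, H. Locally optimal designs for estimating parameters. *Ann. Math. Stat.* **24**, 586–602 (1953).
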